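# The efficiency of undirected flow markets: Demand graphs, agents and money

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what determines the efficiency of Kelly's flow market in undirected networks, i.e., the worst-case ratio of equilibrium throughput to maximum throughput. If the demand graph $H$ is fixed while the network and the budgets vary, the reciprocal of the efficiency lies between $2\nu^*(H)-8$ and $2\nu^*(H)-1$, where $\nu^*$ is the fractional matching number. If only the number $k$ of agents is fixed, the efficiency is exactly $1/(2k-5)$ for all $k\ge 13$. In this range, this closes a factor-two gap left by Jain and Vazirani (2010). For $3\le k\le 12$ we determine the reciprocal to within 1. If the budgets are fixed, we determine the efficiency up to a constant factor; for equal budgets it is $\Theta(1/\sqrt k)$.

*Keywords:* Eisenberg–Gale markets; Resource allocation; Multicommodity flow; Efficiency; Fractional matching

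## 1. Introduction

The first welfare theorem guarantees that a market equilibrium is Pareto optimal, but it says nothing about total output. The distinction matters in the flow market of Kelly (1997), in which agents spend fixed budgets on paths joining their sources to their sinks. An agent with a long path and a large budget can displace many agents with short paths.

Jain and Vazirani (2010), in their study of Eisenberg–Gale markets, measured this effect by the *efficiency* of a market: the worst possible ratio of equilibrium output to maximum output. For directed networks they showed that the ratio can be arbitrarily small with just two agents. For undirected networks with two agents, they derived efficiency 1 from the theorem of Hu (1963). For undirected networks with $k$ agents, they placed the efficiency between $1/(2k-1)$ and $1/(k-1)$ and left the gap open. We know of no later improvement of either bound.

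In related work, Bertsimas et al. (2011) bounded the loss caused by proportional fairness, which is the equilibrium for equal budgets, over general convex utility sets. When all agents have the same maximum achievable utility, they showed that a fraction $(2\sqrt k-1)/k$ of the optimum is retained.

These results measure a market by its number of agents. However, $k$ agents calling one server seem very different from $k$ agents with unrelated terminals. This raises a question that does not appear to have been asked: *how does efficiency depend on who wants to communicate with whom?*

Our first result answers this question for every pattern of demand in undirected networks. If $H$ is the graph formed by the source-sink pairs, then the reciprocal of the efficiency is twice the fractional matching number of $H$, up to an additive constant (Theorem 6).

Our second result finds the constant when only $k$ is given and $k\ge13$: the efficiency is exactly $1/(2k-5)$ (Theorem 8). So neither of the earlier bounds is tight, and the true loss is about twice that of the familiar example on a path. The guarantees in both results hold for every Pareto optimal flow.

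Our third result concerns money. For given budgets, the reciprocal of the efficiency is within a constant factor of the largest $h$ such that the $h$ poorest agents together own at most a $1/h$ fraction of the money (Theorem 15). No assumption on achievable utilities is needed.

### 1.1. Technical contributions

Suppose that a rich agent sends one unit along a path through both terminals of a poor agent. A planner can give the poor agent one unit by using the path between these terminals. To give her a second unit, the planner needs a *bypass*, joining the part of the path before her source to the part after her sink. The difficulty is to keep this extra capacity from being put to good use at equilibrium.

We show that three agents, using an arbitrarily small amount of flow, can saturate a bypass of unit capacity while traveling only on cheapest paths. The bypass is spread over many geometric scales in a three-dimensional normed space.

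For the guarantees, we replace equilibrium prices by a second length function, under which every source is far from its sink and every cheapest path is short. Lemma 38 of Jain and Vazirani (2010) is the case in which this function counts edges at the sources. We show that the critical instances are those in which three agents account for all cheapest paths, and we analyze these geometrically.

Several ingredients have precedents. Taking sums and differences for two commodities goes back to Sakarovitch (1973) and Seymour (1979); we apply it to distance functions. Three disjoint demands and three-dimensional metrics are the obstacles in the work of Karzanov (1989) and Hirai (2009) on fractionality of multiflows. Krauthgamer and Mosenzon (2023), for a different purpose, use saturating commodities to force another commodity across a cut many times.

## 2. The undirected flow market

An instance consists of a finite undirected graph $G$ with edge capacities $c_e>0$, and $k$ agents. Agent $i$ has money $m_i>0$ and two distinct *terminals* $s_i,t_i$ in the same component of $G$. Different agents may share terminals.

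A flow assigns non-negative amounts to $s_i$–$t_i$ paths, and $f_i$ denotes the total for agent $i$. It is *feasible* if no edge carries more than its capacity, counting both directions. A feasible flow and edge prices $p_e\ge0$ form an *equilibrium* if:

1. Every edge of positive price is saturated.
2. Agent $i$ uses only cheapest $s_i$–$t_i$ paths. We denote their price by $D_i$.
3. $f_iD_i=m_i$ for each $i$.

Equilibrium flows are the feasible flows maximizing $\sum_i m_i\log f_i$, so they exist and the vector $(f_i)$ is unique (Kelly, 1997). Let $F=\sum_i f_i$ at equilibrium, and let $\mathrm{OPT}$ be the largest total of any feasible flow.

The *demand graph* $H$ has the terminals as vertices and an edge $s_it_i$ for each agent. We write $\rho(H)$, $\rho_k$ and $\rho(\mathbf m)$ for the supremum of $\mathrm{OPT}/F$ over all instances with demand graph $H$, with $k$ agents, and with money vector $\mathbf m$, respectively. The corresponding efficiencies are their reciprocals.

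The *fractional matching number* $\nu^*(H)$ is the largest total of non-negative edge weights that sum to at most 1 at each vertex. We use two standard facts.

- By LP duality, there are vertex weights $z_v\ge0$ with total $\nu^*(H)$ such that $z_s+z_t\ge1$ for every edge $st$.
- $H$ has a family of vertex-disjoint edges and odd cycles covering exactly $2\nu^*(H)$ vertices (Balinski, 1965).

The following is Example 40 of Jain and Vazirani (2010), with general budgets.

**Example 1.** Take a path with $n<k$ edges of unit capacity. For $j\le n$, the terminals of agent $j$ are the ends of the $j$th edge. The terminals of all other agents are the ends of the path. Let $S=m_1+\dots+m_n$ and let $M$ be the total money.

Price the $j$th edge at $m_jM/S$, so that the whole path costs $M$. Each of the first $n$ agents buys $S/M$ units and the others together buy $1-S/M$. This is an equilibrium, with
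$$F=1+(n-1)S/M,\qquad \mathrm{OPT}=n.$$
Taking $n=k-1$ and $S/M\to0$ gives $\rho_k\ge k-1$.

## 3. Routes and tolls

Fix an instance and an equilibrium. We may assume that $G$ is connected, since joining its components by bridges gives no agent a new path. Let $d(u,v)$ be the price of a cheapest $u$–$v$ path. Identifying nodes at distance zero yields a finite metric space, whose elements we call *points*. Since $D_i>0$, the terminals of an agent remain distinct.

An *$i$-route* is a sequence of distinct points from $s_i$ to $t_i$ whose consecutive distances add up to $D_i$. It need not carry any flow. A *route* is an $i$-route for some $i$, and a *stretch* is a contiguous part of a route. Put $\varphi_i=d(s_i,\cdot)$. The triangle inequality gives two facts.

**(R1)** If $u,v$ lie on an $i$-route, the stretch between them has length $d(u,v)=|\varphi_i(u)-\varphi_i(v)|$. Hence points common to two routes occur on them in the same order, up to reversal.

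**(R2)** Suppose that $\varphi_a$ is monotone along a sequence of points and changes at each step by the full distance. Then, for any agent $b$, both $\varphi_a+\varphi_b$ and $\varphi_a-\varphi_b$ are weakly monotone along the sequence, in the same direction as $\varphi_a$. In particular, each of these two functions is monotone along every $a$-route and every $b$-route.

A *toll* is a symmetric function $y\ge0$ on pairs of points, with $y(u,u)=0$. Its *cost* on a sequence of points is its sum over consecutive pairs. It *separates* agent $i$ if it costs at least 1 on every sequence from $s_i$ to $t_i$. A sum of tolls separates every agent that one of the summands separates.

**Lemma 2.** *Suppose that a toll separates every agent of a set $J$ and costs at most $\beta$ on every route. Then every feasible flow gives the agents of $J$ at most $\beta F$ in total.*

**Proof.** Let $y_e$ be the toll between the ends of edge $e$. Each path of an agent in $J$ has cost at least 1, so these agents receive at most $\sum_e c_ey_e$.

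If $y_e>0$, the ends of $e$ are different points, so $p_e>0$ and the equilibrium flow saturates $e$. Therefore $\sum_e c_ey_e$ is the sum, over the equilibrium paths, of amount times cost. Each of these paths is cheapest, and so becomes a route when consecutive repetitions of a point are deleted. The sum is thus at most $\beta F$. □

For a set $X$ of points, let $\delta_X(u,v)$ be 1 if exactly one of $u,v$ lies in $X$, and 0 otherwise. We write $\delta_v$ for $\delta_{\{v\}}$. On a route, $\delta_v$ costs 1 if $v$ is an end, 2 if $v$ is an interior point, and 0 otherwise. Define
$$\eta_j=\tfrac12(\delta_{s_j}+\delta_{t_j}).$$
This toll separates $j$. It costs exactly 1 on a $j$-route. On any route, its cost is at most the number of terminals of $j$ on that route.

## 4. Constructing inefficient markets

In this section we build instances in $\mathbf R^3$. For $w=(w_1,w_2,w_3)$ let
$$L_1(w)=w_1+w_2,\qquad L_2(w)=w_1-w_2,\qquad L_3(w)=w_3,\qquad \|w\|=\max_i|L_i(w)|.$$
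A *track of type $i$* is a finite sequence in $\mathbf R^3$ in which every step $w$, i.e., every difference of consecutive terms, satisfies $L_i(w)=\|w\|>0$.

### 4.1. Markets defined by tracks

Let $H$ be a demand graph in which agents 1, 2 and 3 have six distinct terminals. Suppose we are given finitely many tracks with positive weights, including at least one of each type, and distinct positions for the other vertices of $H$.

Let $R$ exceed twice the norm of every position used so far. Define $e_i$ by $L_i(e_i)=1$ and $L_j(e_i)=0$ for $j\ne i$. For $i=1,2,3$, place $s_i$ at $-Re_i$ and $t_i$ at $Re_i$. Extend each track of type $i$ so that it begins at $s_i$ and ends at $t_i$. By the choice of $R$, it is still a track of type $i$.

The nodes of the network are all these positions. Each step of each track gets its own edge, whose capacity is the weight of the track. For $i\le3$, the money of agent $i$ is $2R$ times the total weight of the tracks of type $i$. Each agent $j\ge4$ gets an edge $s_jt_j$ of capacity $\varepsilon>0$, and money $\varepsilon\|s_j-t_j\|$. Parallel edges may be merged by adding their capacities.

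**Lemma 3.** *In this market, $F$ equals the total weight of the tracks plus $(k-3)\varepsilon$.*

**Proof.** Price each edge $uv$ at $\|u-v\|$. Send along each track its weight, and let each agent $j\ge4$ fill her own edge. All edges are saturated.

Every $s_j$–$t_j$ path has price at least $\|s_j-t_j\|$. The paths used attain this bound, since the price of a track of type $i$ telescopes to $L_i(t_i-s_i)=2R$. Every agent spends exactly her money, so this is an equilibrium. □

### 4.2. The bypass

Fix an integer $N\ge2$, a number $r_0>0$, and a center on the *diagonal* $\{(t,t,0):t\in\mathbf R\}$. Let $r_l=(4N)^lr_0$. Relative to the center, define for $0\le l\le N$
$$A_l=(-r_l,-r_l,0),\qquad B_l=(r_l,-r_l,0),\qquad C_l=(r_l,r_l,0),$$
and for $1\le l,q\le N$
$$U_{lq}=\big(-r_{l-1},\,-r_l,\,(4q-4)r_{l-1}\big),\qquad V_{lq}=\big(r_{l-1},\,-r_l,\,(4q-2)r_{l-1}\big),$$
$$U'_{lq}=\big(r_l,\,-r_{l-1},\,(4q-4)r_{l-1}\big),\qquad V'_{lq}=\big(r_l,\,r_{l-1},\,(4q-2)r_{l-1}\big).$$

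The *bypass* consists of the following six families of $N$ tracks. Every track has weight $1/N^2$.

| Type | One track for each | Track |
|---|---|---|
| 1 | $q$ | $A_N,U_{Nq},A_{N-1},\dots,A_1,U_{1q},A_0$ |
| 3 | $l$ | $U_{l1},V_{l1},U_{l2},V_{l2},\dots,U_{lN},V_{lN}$ |
| 2 | $q$ | $B_0,V_{1q},B_1,\dots,B_{N-1},V_{Nq},B_N$ |
| 2 | $q$ | $B_0,U'_{1q},B_1,\dots,B_{N-1},U'_{Nq},B_N$ |
| 3 | $l$ | $U'_{l1},V'_{l1},U'_{l2},V'_{l2},\dots,U'_{lN},V'_{lN}$ |
| 1 | $q$ | $C_0,V'_{1q},C_1,\dots,C_{N-1},V'_{Nq},C_N$ |

**Lemma 4.** *These sequences are tracks of the stated types, with total weight $6/N$. Their edges can carry $1/N$ units from $A_l$ to $C_l$ for all $l=1,\dots,N$ simultaneously.*

**Proof.** Consider a step incident to a node indexed by $lq$. Write $r=r_{l-1}$ and $u=r_l-r_{l-1}=(4N-1)r$.

In the families of type 1, the step is $(u,0,z)$ or $(0,u,z)$. In those of type 2, it is $(u,0,z)$ or $(0,-u,z)$. In both cases $|z|\le(4N-2)r<u$. In the families of type 3, the step is $(\pm2r,0,2r)$ or $(0,\pm2r,2r)$. Hence the types are as stated, and the total weight is $6N/N^2$.

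For each $l$ and $q$, send $1/N^2$ units along
$$A_l,\ U_{lq},\ V_{lq},\ B_l,\ U'_{lq},\ V'_{lq},\ C_l .$$
The six edges of this path come from the six families, in the order listed. Each has an end indexed by $lq$, and no two of the $N^2$ paths share an edge. □

### 4.3. Assembling the market

**Lemma 5.** *Suppose that $H$ contains three disjoint edges and, avoiding their ends, a family of vertex-disjoint edges and odd cycles covering $n$ vertices. Then $\rho(H)\ge n+1$.*

**Proof.** Let the three edges be agents 1, 2 and 3. Call the members of the family *blocks*, and let $b$ be their number.

Give each block its own bypass, choosing the centers so that the diagonal segments $[A_N,C_N]$ are disjoint. Place the vertices $v_1,\dots,v_t$ of the block on the diagonal, in their cyclic order, strictly between its $A_0$ and $C_0$. Add one *outer* bypass whose segment $[A_0,C_0]$ contains all the earlier segments. Place the vertices of $H$ that belong neither to a block nor to agents 1, 2, 3 at arbitrary new positions.

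Finally, add the *trunk*. This is a track of type 1 and weight 1 that runs along the diagonal through all block vertices and all nodes $A_l,C_l$ of all bypasses. By Lemma 3,
$$F=1+6(b+1)/N+(k-3)\varepsilon .$$

We now give a feasible flow of value $n+1$. In each block, send one unit from $v_j$ to $v_{j+1}$ along the trunk, for each $j<t$. Send one more unit from $v_1$ to $v_t$ as follows. It moves backward along the trunk from $v_1$, and $1/N$ of it leaves at each of $A_1,\dots,A_N$. These parts cross to $C_1,\dots,C_N$ by Lemma 4, and then move backward along the trunk to $v_t$.

If the block is a single edge, its agent receives both units. Otherwise each agent of the cycle receives one. In either case the block contributes $t$ units. It uses the trunk only within its own segment $[A_N,C_N]$, with load at most 1.

Agent 1 sends one unit from $s_1$ along the trunk. At each of the nodes $A_N,\dots,A_1$ of the outer bypass, $1/N$ of it leaves. It rejoins the trunk at the corresponding node $C_l$ and continues to $t_1$. This flow uses no edge used by a block.

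Hence $\mathrm{OPT}\ge n+1$. Let $N\to\infty$ and $\varepsilon\to0$. □

## 5. Efficiency and the demand graph

**Theorem 6.** *For every demand graph $H$,*
$$2\nu^*(H)-8\ \le\ \rho(H)\ \le\ 2\nu^*(H)-1 .$$

**Proof.** For the upper bound, take the weights $z_v$ of Section 2 and the toll $\sum_v z_v\delta_v$. It separates each agent $i$, since $z_{s_i}+z_{t_i}\ge1$. On an $i$-route it costs at most
$$2\sum_vz_v-z_{s_i}-z_{t_i}\le 2\nu^*(H)-1.$$
Now apply Lemma 2.

The lower bound is trivial unless $2\nu^*(H)\ge9$. In that case, take vertex-disjoint edges and odd cycles covering $2\nu^*(H)$ vertices. A member with $t$ vertices contains $\lfloor t/2\rfloor\ge t/3$ disjoint edges, which miss at most one of its vertices. By replacing at most three members with such edges, we obtain a family that has at least three single edges and covers at least $2\nu^*(H)-3$ vertices. Setting three edges aside, Lemma 5 applies with $n\ge2\nu^*(H)-9$. □

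**Example 7.** The upper bound is attained whenever $H$ has a Hamiltonian cycle $v_1,\dots,v_n$. Here $\nu^*(H)=n/2$. Form the path $v_1,\dots,v_n$ with unit capacities and unit prices, and give agent $v_1v_n$ money $n-1$. Give each other agent $v_iv_j$ money $\varepsilon|i-j|$ and her own edge, of capacity $\varepsilon$ and price $|i-j|$.

These are equilibrium prices, with $F=1+(k-1)\varepsilon$, while $\mathrm{OPT}\ge n-1$. In particular, the market in which all pairs among $n\ge3$ terminals communicate has efficiency exactly $1/(n-1)$. Counting agents guarantees only $1/(n^2-n-1)$.

## 6. Efficiency and the number of agents

This section is devoted to the following theorem.

**Theorem 8.** *For $k\ge3$,*
$$\max\{k-1,\ 2k-5\}\ \le\ \rho_k\ \le\ 2k-4 .$$
*For $k\ge13$, $\rho_k=2k-5$.*

The lower bounds follow from Example 1, and from Lemma 5 applied to $k$ disjoint edges. For the upper bounds, fix an instance with $k\ge3$ and an equilibrium, and use the notation of Section 3.

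### 6.1. Separating two agents with one toll

**Lemma 9.** *Let $D_a\ge D_b$. There is a toll that separates both $a$ and $b$, and costs at most 1 on every $a$-route and on every $i$-route with $D_i\le D_b$.*

**Proof.** Let $\varphi=\min\{\varphi_a,D_a\}$ and $\mu=(\varphi(s_b)+\varphi(t_b))/2$. Let $\lambda$ be the number in $[0,D_a-D_b]$ nearest to $\mu-D_b/2$, and let $I=[\lambda,\lambda+D_b]$. Then $I$ contains $[\mu-D_b/2,\mu+D_b/2]\cap[0,D_a]$, and hence contains $\varphi(s_b)$ and $\varphi(t_b)$.

Let $\psi(v)$ be the number in $I$ nearest to $\varphi(v)$, and define
$$y(u,v)=\frac{d(u,v)-|\varphi(u)-\varphi(v)|+|\psi(u)-\psi(v)|}{D_b}.$$
Since $|\psi(u)-\psi(v)|\le|\varphi(u)-\varphi(v)|\le d(u,v)$, we have
$$|\psi(u)-\psi(v)|\ \le\ D_b\,y(u,v)\ \le\ d(u,v).\tag{1}$$

The right inequality bounds the cost on $i$-routes with $D_i\le D_b$. The left one shows that $y$ separates $a$, because $\psi(s_a)=\lambda$ and $\psi(t_a)=\lambda+D_b$. Along an $a$-route the left inequality is tight and $\psi$ is monotone, so the cost is exactly 1.

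It remains to consider a sequence from $s_b$ to $t_b$.

- If $\varphi$ stays in $I$, the right inequality in (1) is tight at each step, so the cost is at least 1.
- If $\varphi<\lambda$ at some point, then $\lambda>0$ and hence $\lambda\le\mu-D_b/2$. By (1), the cost is at least $2(\mu-\lambda)/D_b\ge1$.
- If $\varphi>\lambda+D_b$ at some point, then $\lambda<D_a-D_b$ and hence $\lambda\ge\mu-D_b/2$. By (1), the cost is at least $2(\lambda+D_b-\mu)/D_b\ge1$. □

### 6.2. Principal agents

Say that $i$ *carries* $j$ if some $i$-route contains both terminals of $j$. Every agent carries herself. Fix a minimal set $\Pi$ of agents such that each agent is carried by a member of $\Pi$. We call the members of $\Pi$ and their routes *principal*, and the other agents *minor*.

**Lemma 10.** *Every route is, up to reversal, a stretch of a principal route. No principal agent carries another.*

**Proof.** Suppose that an $i$-route contains both terminals of $j$. By (R1), the stretch between them has length $D_j$. Replace it by any $j$-route, suitably oriented. The result has length $D_i$ and positive steps, so its points are distinct and it is an $i$-route.

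This proves the first claim and shows that carrying is transitive. The second claim follows from the minimality of $\Pi$. □

So, to apply Lemma 2, it suffices to bound costs on principal routes. On such a route, $\eta_j$ costs at most 1 if $j$ is principal and at most 2 if $j$ is minor.

**Lemma 11.** *If $|\Pi|\le2$, then $\mathrm{OPT}\le(k-1)F$. If $|\Pi|\ge3$, then $\mathrm{OPT}\le(2k-|\Pi|-1)F$.*

**Proof.** Suppose that $\Pi\subseteq\{a,b\}$. Each agent $j$ is carried by $a$ or $b$, so $\varphi_a$ or $\varphi_b$ takes different values at her two terminals. Hence so does one of $\varphi_a\pm\varphi_b$. Let $X_j$ be a sublevel set of that function containing exactly one terminal of $j$. By (R2), $\delta_{X_j}$ costs at most 1 on each principal route.

Use Lemma 9 for the two agents with the largest $D_i$, and $\delta_{X_j}$ for each other agent $j$. The total cost is at most $1+(k-2)$.

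Now suppose that $|\Pi|\ge3$. Use Lemma 9 for the two principal agents with the largest $D_i$, and $\eta_j$ for each other agent $j$. The total cost on a principal route is at most $1+(|\Pi|-2)+2(k-|\Pi|)$. □

This proves $\rho_k\le2k-4$. For $k\ge4$ it also gives $\mathrm{OPT}\le(2k-5)F$, unless there are exactly three principal agents.

### 6.3. The case of three principal agents

**Lemma 12.** *Let $\Pi=\{a,b,e\}$. Suppose that $s_e$ lies on a route $P$ and $t_e$ on a route $Q$, each of which is an $a$-route or a $b$-route. Suppose also that four minor agents have all their terminals on both $P$ and $Q$. Then some toll $\delta_X$ separates two of these four agents and costs at most 2 on every principal route.*

**Proof.** We may assume that $P$ is an $a$-route. Let $W$ be the set of terminals of the four agents, ordered along $P$. By (R1), its order along $Q$ is the same or the reverse.

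The position of $s_e$ on $P$ splits $W$ into an initial and a final part, and so does the position of $t_e$ on $Q$. Together they split $W$ into at most three runs of consecutive points. Some run contains terminals of two different agents among the four.

In this run, choose terminals $g,g'$ of two different agents $j,j'$ among the four, with $d(g,g')$ as small as possible. Name them so that $\varphi_a(g)\le\varphi_a(g')$; we allow $g=g'$. By minimality, the other terminals of $j$ and $j'$ lie on $P$ outside the stretch from $g$ to $g'$.

Put $\sigma_\pm=\varphi_a\pm\varphi_b$. By (R2), $\sigma_\pm(g)\le\sigma_\pm(g')$. Define
$$X=\{w:\ \sigma_+(g)\le\sigma_+(w)\le\sigma_+(g')\ \text{ and }\ \sigma_-(g)\le\sigma_-(w)\le\sigma_-(g')\}.$$
This set contains $g$ and $g'$. Since $2\varphi_a=\sigma_++\sigma_-$, each $w\in X$ satisfies $\varphi_a(g)\le\varphi_a(w)\le\varphi_a(g')$. Hence $X$ excludes the other terminals of $j$ and $j'$, and $\delta_X$ separates both agents.

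It suffices to show that the points of $X$ on any principal route are consecutive. For $a$-routes and $b$-routes this follows from (R2). We turn to $e$-routes.

The points $g,g'$ lie on the same side of $s_e$ on $P$. So, for a suitable sign, the function $\alpha=\pm(\varphi_a-\varphi_a(s_e))$ satisfies
$$\alpha\le d(s_e,\cdot)\ \text{ everywhere, with equality at } g \text{ and } g'.$$
In the same way, $Q$ gives a function $\gamma\le d(t_e,\cdot)$ with equality at $g$ and $g'$. Up to an additive constant, $\gamma$ is $\pm\varphi_a$ or $\pm\varphi_b$.

Thus $\alpha+\gamma$ is, up to an additive constant, one of $0$, $\pm2\varphi_a$, $\pm\sigma_+$, $\pm\sigma_-$. Its values on $X$ therefore lie between its values at $g$ and $g'$. By the triangle inequality, both of those values are at least $D_e$. So every point $w\in X$ on an $e$-route satisfies
$$D_e\le\alpha(w)+\gamma(w)\le d(s_e,w)+d(w,t_e)=D_e ,$$
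which forces $\alpha(w)=d(s_e,w)$.

Now let $w,w'\in X$ lie on the same $e$-route. Then $|\varphi_a(w)-\varphi_a(w')|=|\varphi_e(w)-\varphi_e(w')|$, which is the length of the stretch between them. Hence $\varphi_a$ is monotone along this stretch and changes by the full distance at each step. By (R2), $\sigma_+$ and $\sigma_-$ are monotone along it, so the whole stretch lies in $X$. □

**Lemma 13.** *If $|\Pi|=3$ and $k\ge13$, then $\mathrm{OPT}\le(2k-5)F$.*

**Proof.** The minor agents have $2(k-3)$ terminals, counted once for each agent. Call a principal route *long* if it misses at most three of them.

**Case 1.** Some principal agent has each of her terminals on a long route of another principal agent.

Choose such a route for each of her two terminals. At least $(k-3)-6\ge4$ minor agents have all their terminals on both routes. Use the toll of Lemma 12 for two of these agents, and $\eta_j$ for every other agent $j$. On a principal route, the total cost is at most
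$$2+3+2(k-5)=2k-5.$$

**Case 2.** Every principal agent $i$ has a terminal $v_i$ that lies on no long route of another principal agent.

Use the toll $\sum_{i\in\Pi}\delta_{v_i}+\sum_{j\notin\Pi}\eta_j$, and consider an $i$-route with $i\in\Pi$. On it, $\delta_{v_i}$ costs 1.

If the route is long, it avoids the other two chosen terminals, so the total cost is at most $1+2(k-3)=2k-5$. Otherwise it misses at least four terminals of minor agents, so the total cost is at most
$$1+2+2+\big(2(k-3)-4\big)=2k-5.$$

In both cases the toll separates every agent, and Lemma 2 applies. □

Lemmas 11 and 13 complete the proof of Theorem 8.

**Remark 14.** The upper bounds in Theorems 6 and 8 use only equilibrium conditions 1 and 2, together with $D_i>0$. They therefore hold for every Pareto optimal flow. Indeed, the feasible vectors $(f_i)$ form a polytope, so a Pareto optimal vector maximizes $\sum_iw_if_i$ for some positive weights $w_i$. An optimal dual solution of this linear program gives edge prices with $D_i\ge w_i$, and conditions 1 and 2 follow from complementary slackness.

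## 7. Efficiency and the distribution of money

The instances of Section 4 rely on very unequal budgets. We now quantify the role of inequality. Let $k\ge2$ and $m_1\le\dots\le m_k$, and let $M$ be the total money. Define $h=h(\mathbf m)$ to be the largest integer in $\{1,\dots,k\}$ with
$$m_1+\dots+m_h\le M/h .$$
Note that $1\le h\le k-1$.

**Theorem 15.** *For every money vector $\mathbf m$ with $k\ge2$, we have $h/2\le\rho(\mathbf m)\le5h+1$.*

**Proof.** Example 1 with $n=h$ has $\mathrm{OPT}=h$ and $F<2$. This gives the lower bound.

For the upper bound, fix an instance and an equilibrium. By the maximality of $h$, we have $m_1+\dots+m_{h+1}>M/(h+1)$. Hence $m_j>M/(h+1)^2$ for all $j>h$.

Let $J$ consist of agents $1,\dots,h$ and all agents with $f_j>F/(h+1)$. Then $|J|\le2h$, so the toll $\sum_{j\in J}\delta_{s_j}$ costs at most $4h$ on every route. By Lemma 2, a feasible flow gives the agents of $J$ at most $4hF$.

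Each agent $j\notin J$ has
$$D_j=\frac{m_j}{f_j}>\frac{M}{(h+1)F}.$$
If a feasible flow gives $g_j$ to each agent $j$, then
$$\sum_jg_jD_j\le\sum_ep_ec_e=\sum_jf_jD_j=M.$$
So the agents outside $J$ receive at most $(h+1)F$. Adding the two bounds proves the theorem. □

**Corollary 16.** *With equal budgets, the efficiency of the undirected flow market with $k$ agents is $\Theta(1/\sqrt k)$.*

**Proof.** In this case $h=\lfloor\sqrt k\rfloor$. □

## 8. Discussion

We have determined the efficiency exactly for $k=3$, where it is $1/2$, and for $k\ge13$. The difference $2\nu^*(H)-\rho(H)$ always lies between 1 and 8. It equals 1 for Hamiltonian demand graphs and 5 for matchings with at least 13 edges. The following questions remain.

1. For $4\le k\le12$ we have shown only that $2k-5\le\rho_k\le2k-4$. Is the lower value correct? By Lemma 11, only instances with exactly three principal agents can exceed it.
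2. Is there an exact combinatorial formula for $\rho(H)$? Is it always an integer?
3. Does the factor of two over Example 1 persist in planar networks?
4. What is the sharp constant in Corollary 16, and what is the efficiency when both the demand graph and the budgets are fixed?

## References

Balinski, M.L., 1965. Integer programming: Methods, uses, computation. Manage. Sci. 12, 253–313.

Bertsimas, D., Farias, V.F., Trichakis, N., 2011. The price of fairness. Operations Res. 59, 17–31.

Hirai, H., 2009. Tight spans of distances and the dual fractionality of undirected multiflow problems. J. Combinatorial Theory, Ser. B 99, 843–868.

Hu, T.C., 1963. Multi-commodity network flows. Operations Res. 11, 344–360.

Jain, K., Vazirani, V.V., 2010. Eisenberg–Gale markets: Algorithms and game-theoretic properties. Games Econ. Behav. 70, 84–106.

Karzanov, A.V., 1989. Polyhedra related to undirected multicommodity flows. Linear Algebra Appl. 114/115, 293–328.

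Kelly, F.P., 1997. Charging and rate control for elastic traffic. Europ. Transactions Telecommunications 8, 33–37.

Krauthgamer, R., Mosenzon, R., 2023. Exact flow sparsification requires unbounded size. In: SODA. arXiv:2207.07363.

Sakarovitch, M., 1973. Two commodity network flows and linear programming. Math. Programming 4, 1–20.

Seymour, P.D., 1979. A short proof of the two-commodity flow theorem. J. Combinatorial Theory, Ser. B 26, 370–371.
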